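\documentclass[a4paper,10pt]{article}
\usepackage[hmargin=2.3cm,vmargin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[T1]{fontenc}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\FF}{\mathbb F_2}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gX}{\mathsf X}
\newcommand{\gZ}{\mathsf Z}
\newcommand{\gT}{\mathsf T}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Exceeding capacity by $\sqrt{n\log n}$: compound quantum channels\\ with infinite second-order rate at every error level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
We construct a finite-dimensional compound quantum wiretap channel with seven states and secrecy capacity $C=39/5$. For every $\epsilon>0$ and all large $n$, it carries $nC+c_\epsilon\sqrt{n\log n}$ bits in $n$ uses, where $c_\epsilon>0$, with maximal error at most $\epsilon$ and no leakage. In particular, codes with vanishing error exceed $nC$ by more than any multiple of $\sqrt n$. We obtain the same excess for entanglement transmission over a compound channel with six states. In contrast, for a compound wiretap channel with classical input and a finite state set $S$, the excess is $O(\sqrt n)$ whenever $\epsilon<1/|S|$. In our codes, the amounts of information delivered under different channel states violate a Bell inequality. The excess we prove is sublinear, and we leave open whether the $\epsilon$-capacity itself exceeds the capacity for small $\epsilon$.

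\section{Introduction}
The users of a compound channel know only that it belongs to a given set $\{\cN_s\}_{s\in S}$, and their code has to work for each of the memoryless channels $\cN_s^{\otimes n}$. Capacity formulas are known for secret messages \cite{BCCD}, for entanglement transmission \cite{BBN}, and for simultaneous common and confidential messages \cite{BJS}. They describe the limit of vanishing error. Boche, Jan\ss en and Saeedinaeeni \cite{BJS} stress that much less is understood at a fixed error $\epsilon$. They point to the failure of the strong converse and of second-order coding theorems for compound channels, and call for codes that exploit a fixed error.

The known reason for these failures is classical \cite{Ahl,AW}. The sender mixes several codes, each of which gives up on some channel states. Some state is then given up with probability at least $1/|S|$, so this mechanism is unavailable for smaller errors. One therefore expects a finite compound channel to behave, at small $\epsilon$, much like a single channel. For a single channel, the classical and quantum capacities obey a strong converse \cite{CT,BT}. For many classes of channels, the optimal number of bits is also known to be $nC-b_\epsilon\sqrt n+o(\sqrt n)$, with $b_\epsilon\ge0$ for $\epsilon<1/2$ \cite{PPV,TT,SF}. Polyanskiy \cite{Pol} obtained a second-order expansion for classical compound channels under regularity assumptions.

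We confirm the expected upper bound $nC+O(\sqrt n)$ for finite compound wiretap channels with classical input and $\epsilon<1/|S|$. Our main result is that with quantum inputs it can fail for \emph{every} $\epsilon>0$. We give two explicit compound channels, one for secret messages and one for entanglement transmission. We determine their capacities exactly and construct codes that exceed $nC$ by order $\sqrt{n\log n}$. The channels depend neither on $\epsilon$ nor on $n$. To our knowledge, this behaviour has not been observed before for a finite family of finite-dimensional memoryless channels.

The mechanism is as follows. Four of the channel states give the receiver surpluses of information proportional to
\begin{equation}\label{cycle}
N_2-N_1+\tfrac14,\qquad N_1'-N_2+\tfrac14,\qquad N_2'-N_1'+\tfrac14,\qquad N_1-N_2'-\tfrac34,
\end{equation}
where the $N$'s are integer-valued observables of the codeword. The four expectations sum to zero, which is what the weak converse detects. If the $N$'s had a joint distribution, one surplus would be negative with probability at least $1/4$. However, the four channels cannot be implemented simultaneously, and we arrange that $N_i$ and $N_i'$ do not commute. Each surplus can then be positive with probability close to one. This is the violation of the Bell inequality of \cite{CGLMP} studied in \cite{ZG,ZRGW}.

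Two problems have to be solved to turn this into a code. First, an observable of a few qubits must control the delivery of $\Delta\gg\sqrt n$ qubits, while a second, noncommuting observable does the same under another channel state. We achieve this with $O(\Delta^2/\log\Delta)$ channel uses. Second, the auxiliary systems of this construction are much larger than the gain, so they must be useless to ordinary codes. The remaining channel states ensure this.

For the first problem we combine several known techniques. These are teleportation without corrections \cite{Vai}, garden-hose routing \cite{BFSS}, Speelman's treatment of non-Clifford gates \cite{Spe}, computation on registers with arbitrary initial content \cite{BC,BCKLS}, and the amortization idea of \cite{Pot,AA}. Another consequence of the noncommutativity of overlapping subsystems is the failure of simultaneous typicality \cite{Col}. That result concerns tensor-power states, and we do not use it.

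Section \ref{notation} fixes notation and Section \ref{results} states the results. The wiretap codes are constructed in Section \ref{coding}, and the converse bounds follow in Section \ref{outer}. Section \ref{quantum} treats entanglement transmission, and Section \ref{conclusion} discusses open questions. The appendices contain the quoted results and the proofs of two lemmas.

\section{Notation and conventions}\label{notation}
All channels have finite-dimensional inputs and outputs, and logarithms have base two. We write $H$, $I$ and $D(\cdot\|\cdot)$ for the von Neumann entropy, mutual information and relative entropy, and $\pi$ for a maximally mixed state. When a channel is used $n$ times, a register and its $n$ copies are denoted by the same letter.

Measurements are in the computational basis unless stated otherwise. For $y\in\FF^{2k}$, $\sigma_y$ is the corresponding $k$-fold tensor product of Pauli operators $\gX^\alpha\gZ^\beta$. An EPR pair is $\Phi=(\ket{00}+\ket{11})/\sqrt2$, and the Bell basis is $\Phi_{\alpha\beta}=(\gX^\alpha\gZ^\beta\otimes1)\Phi$. A \emph{circuit} is a product of Hadamard gates, CNOT gates and gates $\gT=\mathrm{diag}(1,e^{i\pi/4})$. Up to a phase, circuits are dense in the unitary group.

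Four systems $X_{ab}$, $a,b\in\{0,1\}$, will be called \emph{shares}. \emph{Row} $a$ is $X_{a0}X_{a1}$ and \emph{column} $b$ is $X_{0b}X_{1b}$. A subsystem of the output of an isometry \emph{simulates} a channel if that channel is obtained by applying the isometry, discarding all other outputs, and processing the subsystem.

\section{Basic definitions and main results}\label{results}
Let $\cJ=\{\cN_s\}_{s\in S}$ be a finite set of channels from Alice's system $A$ to $BE$, where Bob holds $B$ and Eve holds $E$. We use the model of \cite{BJS} without a common message.

\begin{definition}[Wiretap codes]
An $(n,M)$ wiretap code consists of states $\rho_1,\dots,\rho_M$ on $A^{\otimes n}$ and a POVM with $M$ outcomes on $B^{\otimes n}$. Let $\mathsf M$ be a uniformly distributed message. We denote by $M_S(n,\epsilon)$ the largest $M$ for which some code has, under every $\cN_s^{\otimes n}$, average error at most $\epsilon$ and leakage $I(\mathsf M;E)\le\epsilon$. The secrecy capacity is
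\[
C_S(\cJ)=\lim_{\epsilon\to0}\liminf_{n\to\infty}\tfrac1n\log M_S(n,\epsilon).
\]
\end{definition}

\begin{theorem}\label{thmS}
There is a set $\cJ$ of seven channels with a $29$-qubit input and $C_S(\cJ)=39/5$ that has the following property. For every $\epsilon\in(0,1)$ there are $c>0$ and $n_0$ such that for all $n\ge n_0$ some $(n,M)$ wiretap code satisfies:
\begin{enumerate}
\item $\log M\ge nC_S(\cJ)+c\sqrt{n\log n}$;
\item under every channel state, every message is decoded with error at most $\epsilon$;
\item under every channel state, Eve's output does not depend on the message.
\end{enumerate}
\end{theorem}

The same phenomenon occurs for entanglement transmission, where $\cJ$ is a set of channels from $A$ to $B$.

\begin{definition}[Entanglement transmission codes]
We denote by $M_Q(n,\epsilon)$ the largest $M$ for which there are an encoding channel $\mathcal E$ and a decoding channel $\mathcal D$ such that $\mathcal D\circ\cN_s^{\otimes n}\circ\mathcal E$ has entanglement fidelity at least $1-\epsilon$ on the maximally mixed state of $\mathbb C^M$, for every $s$. The quantum capacity $Q(\cJ)$ is defined from $M_Q$ as $C_S$ is from $M_S$.
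\end{definition}

\begin{theorem}\label{thmQ}
There is a set $\cJ$ of six channels with a $39$-qubit input and $Q(\cJ)=116/9$ such that, for every $\epsilon\in(0,1)$, there are $c>0$ and $n_0$ with
\[
\log M_Q(n,\epsilon)\ge nQ(\cJ)+c\sqrt{n\log n}\qquad(n\ge n_0).
\]
\end{theorem}

\begin{corollary}
Let $C$ be the capacity of either channel. There are codes of size $M_n$ whose error tends to zero and for which $(\log M_n-nC)/\sqrt n\to+\infty$. The wiretap codes have no leakage.
\end{corollary}
\begin{proof}
Let $\epsilon_n\to0$ so slowly that eventually $n\ge n_0(\epsilon_n)$ and $c(\epsilon_n)\ge(\log n)^{-1/4}$.
\end{proof}

Quantum inputs are essential for Theorem \ref{thmS}. A cqq channel has a finite classical input alphabet and two quantum outputs.

\begin{proposition}\label{cqq}
For every finite set $\cJ=\{\cN_s\}_{s\in S}$ of cqq channels and every fixed $\epsilon<1/|S|$,
\[
\log M_S(n,\epsilon)\le nC_S(\cJ)+O(\sqrt n).
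\]
\end{proposition}

\section{Coding for the compound wiretap channel}\label{coding}
We begin with two lemmas. The first is essentially the result of \cite{ZRGW}. Appendix \ref{appBell} gives a short proof of the form we need.

\begin{lemma}\label{bell}
For every $\epsilon>0$ there are $d$, a pure state $\psi$ of two $d$-qubit registers, and circuits $U_1,U_2$ with the following property. Let $N_i$ be the Hamming weight of the outcome when register $i$ is measured, and let $N_i'$ be the weight when it is measured after applying $U_i$. Then each of the events
\begin{equation}\label{events}
N_1\le N_2,\qquad N_2\le N_1',\qquad N_1'\le N_2',\qquad N_2'<N_1
\end{equation}
has probability at least $1-\epsilon$ in the corresponding experiment.
\end{lemma}

The second lemma is the main ingredient. It lets one observable distribute data between the rows, while another distributes data between the columns. It is proved in Appendix \ref{appSwitch}.

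\begin{lemma}[Switch]\label{switch}
Let $U$ be a circuit on a $d$-qubit register, called the pointer. There is $c>0$ such that the following holds for all large $n$ and every power of two $\Delta\in[\sqrt n,c\sqrt{n\log n}]$. Let $D_1,\dots,D_d,D_1',\dots,D_d'$ be registers of $\Delta$ qubits each. There is an isometry from the pointer and these registers to four shares, of at most $n/2$ qubits each, such that:
\begin{enumerate}
\item Row $a$ simulates the channel that measures the pointer and outputs the outcome $z\in\FF^d$, the registers $D_j$ with $z_j=a$, and, if $a=0$, all registers $D_j'$.
\item Column $b$ simulates the channel that applies $U$, measures the pointer and all $D_j$, and outputs the outcomes together with the registers $D_j'$ with $x_j=b$. Here $x\in\FF^d$ is the outcome of the pointer.
\end{enumerate}
\end{lemma}

\subsection{The resource state}
The inputs of both our channels contain two \emph{blocks} $F^1,F^2$ of five qubits each. Block $F^i$ consists of a qubit $W^i$ and four one-qubit shares. Put $F=F^1F^2$ and $W=W^1W^2$, and define four sets of shares:
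\[
\begin{array}{c|cccc}
 &T_1&T_2&T_3&T_4\\\hline
\text{part in }F^1&\text{row }0&\text{column }1&\text{column }0&\text{row }1\\
\text{part in }F^2&\text{row }1&\text{row }0&\text{column }1&\text{column }0
\end{array}
\]
Let $\overline T_s$ consist of the four shares outside $T_s$. Every row and every column of each block occurs exactly once among the $T_s$, and exactly once among the $\overline T_s$.

For $n$ uses, $W$ has $2n$ qubits. A \emph{readout} of $T_s$ is an instrument on $T_s$ that has a classical outcome and one output qubit for each qubit of $W$. We require that, given the outcome, the $2n$ resulting pairs are in a product state, with each pair in one of the states
\[
\Phi\quad(\text{type }+1),\qquad \ket{00}\text{ or }\ket{11}\quad(\text{type }0),\qquad \pi\otimes\ket0\!\bra0\quad(\text{type }-1).
\]
The list of types is the \emph{pattern}, and their sum is the \emph{surplus}. Both are determined by the outcome.

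\begin{lemma}\label{resource}
For every $\epsilon>0$ there are $d$ and $c>0$ such that for all large $n$ there are a pure state $\Psi$ of $n$ copies of $F$ and a number $g$ with $c\sqrt{n\log n}\le g\le n/2$, satisfying:
\begin{enumerate}
\item the marginals of $\Psi$ on $F^1$ and on $F^2$ have rank at most $2^d$;
\item each $T_s$ has a readout with at most $4^d$ possible patterns, whose surplus is at least $g$ with probability at least $1-\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $d,\psi,U_1,U_2$ from Lemma \ref{bell}. Let $\Delta$ be the largest power of two that Lemma \ref{switch} allows for both circuits, so that $\Delta=\Theta(\sqrt{n\log n})$.

In block $i$, apply the switch for $U_i$. Its pointer is the $i$-th register of $\psi$, and its data qubits are halves of $2d\Delta$ EPR pairs whose other halves lie in $W^i$. Unused qubits are set to $\ket0$. Since $\Psi$ arises from $\psi$ by local isometries, the first claim holds.

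The simulations in Lemma \ref{switch} give readouts. A delivered data qubit yields type $+1$ and a discarded one yields type $-1$. A measured data qubit, or an unused qubit of $W$, yields type $0$. The pattern in a block is determined by $z$ or by $x$, so there are at most $4^d$ patterns.

Row $1$ contributes $2\Delta|z|-2d\Delta$ to the surplus, and column $1$ contributes $2\Delta|x|-d\Delta$. Row $0$ and column $0$ contribute the negatives of these numbers. An additional EPR pair between $W^i$ and the share $X_{ab}$ changes the contributions of row $1$ and column $1$ by $(2a-1,2b-1)$, and those of row $0$ and column $0$ by the opposite amounts. Two such pairs give any of the changes $(\pm2,0)$ and $(0,\pm2)$. Using $O(\Delta)$ additional pairs, for which there is room, we make the contributions of row $1$ and column $1$ equal to
\[
2\Delta N_1,\quad 2\Delta N_1'+\Delta\quad\text{in }F^1,\qquad
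2\Delta N_2+\tfrac\Delta2,\quad 2\Delta N_2'+\tfrac{3\Delta}2\quad\text{in }F^2.
\]
The surpluses of $T_1,\dots,T_4$ are now $2\Delta$ times the quantities in (\ref{cycle}). On the respective events in (\ref{events}) they are at least $g:=\Delta/2$.
\end{proof}

\subsection{The channel and its codes}\label{channel}
Besides $F$, the input has registers $\tau$ (one bit), $P$ and $K$ (five bits each), and $Y$ and $J$ (four bits each). Every channel state first measures these five registers. Put $Z=P\oplus K$, and let $\widetilde W$ denote $W$ after application of $\sigma_Y$. Let $J^\circ$ be all of $J$ if $\tau=0$ and empty if $\tau=1$. Let $J^*$ be the first $2+\tau$ bits of $J$. The seven channels are
\[
\begin{array}{c|l|l}
s&\text{Bob receives}&\text{Eve receives}\\\hline
1,2,3,4&\tau,\ P,\ K,\ \widetilde W,\ T_s,\ J^\circ&\tau,\ Z\\
5,6&\tau,\ Z,\ F^{s-4},\ J^*&\tau,\ Z\\
7&\tau,\ K,\ J^*&\tau,\ P,\ F
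\end{array}
\]
Bob also receives the label $s$. Everything else is discarded, and the outputs are embedded in common spaces.

\begin{proof}[Proof of Theorem \ref{thmS}, direct part]
Take $\Psi,d,g$ from Lemma \ref{resource}. Alice uses a fixed sequence $\tau$ with $\lceil4n/5\rceil+\lfloor g/5\rfloor$ ones. Her message is a pair $(m',m'')\in\FF^{k'}\times\FF^{k''}$, where
\[
k'=5n-d-\lceil\log(8/\epsilon)\rceil,\qquad k''=\lfloor L\rfloor-2d-3,\qquad L=\frac{14n+g}5-4.
\]
Thus $k'+k''=(39n+g)/5-O(1)$, which is the required size.

Alice draws $p$ uniformly from $\FF^{k'}$ and sets $P=p$ and $K=m'$, both padded with zeros. She prepares $F$ in the state $\sigma_{f(p)}\Psi$ and sets $(Y,J)=\Lambda m''$. The function $f$ and the linear map $\Lambda:\FF^{k''}\to\FF^{8n}$ are chosen below. Both $(\tau,Z)$ and $(\tau,P,F)$ are independent of the message, which gives perfect secrecy.

\emph{Decoding $m'$.} For $s\notin\{5,6\}$, Bob receives $K$. For $s\in\{5,6\}$ it suffices to identify $p$ from $F^{s-4}$. Choose the values $f(p)$ independently and uniformly. The support projector of the state belonging to $p$ then has expectation at most $2^{d-5n}$ times the identity. By Lemma \ref{HN}, the expected error, averaged over $p$, is at most $4\cdot2^{k'+d-5n}\le\epsilon/2$ for each block. Hence some $f$ makes both errors at most $\epsilon$. These errors do not depend on the message.

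\emph{Decoding $m''$.} For $s\ge5$, Bob receives at least $2n+4n/5+g/5-1\ge L$ coordinates of $J$.

For $s\le4$, he knows $p$ and removes the corresponding Pauli operators from $T_s$ and $\widetilde W$. This is possible because they commute with $\sigma_Y$ up to a sign. He then applies the readout. Each qubit of $W$ has been modulated by two bits of $Y$. From a pair of type $+1$ he learns both bits by a Bell measurement, and from a pair of type $0$ he learns the exponent of $\gX$. So the number of coordinates of $Y$ that he learns is $2n$ plus the surplus. He also receives at least $4n/5-4g/5-4$ coordinates of $J$. With probability at least $1-\epsilon$ he therefore knows at least $L$ coordinates of $\Lambda m''$.

At most $4^{d+1}+1$ such sets of coordinates occur. A uniformly random $\Lambda$, restricted to a given one of them, fails to be injective with probability at most $2^{k''-L}\le2^{-2d-3}$. Hence some $\Lambda$ is injective on all of them.

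Under each channel state, at most one of $m',m''$ can be decoded wrongly, so the error is at most $\epsilon$ for every message. In particular $C_S(\cJ)\ge39/5$.
\end{proof}

\section{Outer bounds}\label{outer}
The following inequalities are the entropic form of the fact that the quantities in (\ref{cycle}) sum to zero.

\begin{lemma}\label{entropic}
Every state of $n$ copies of $F$ satisfies
\[
-\frac14\sum_{s=1}^4H(W|T_s)\le I(F^1;F^2),\qquad
\frac14\sum_{s=1}^4\big(H(T_s)-H(\overline T_s)\big)\le I(F^1;F^2).
\]
\end{lemma}
\begin{proof}
For subsystems $V^i$ of $F^i$ we have
\[
H(V^1)+H(V^2)-I(F^1;F^2)\le H(V^1V^2)\le H(V^1)+H(V^2).
\]
Apply the upper bound to $T_s$, and the lower bound to $WT_s$ and $\overline T_s$. In the second claim, the entropies of rows and columns then cancel. In the first, it remains to note that $H(W^i|\text{row }0)+H(W^i|\text{row }1)\ge0$ by weak monotonicity, and likewise for columns.
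\end{proof}

\begin{proof}[Proof of Theorem \ref{thmS}, converse]
Consider codes whose error and leakage tend to zero. Entropies refer to the state after the five classical registers have been measured, and we omit terms $o(n)$. Let $\theta$ be the expected fraction of ones in $\tau$, and put
\[
\eta=(7+\theta)n-\log M.
\]
By Fano's inequality, $\log M$ is at most Bob's mutual information with $\mathsf M$. By secrecy, we may condition this information on any of Bob's classical data that Eve receives in some one channel state.

State $7$ gives
\[
\log M\le I(\mathsf M;KJ^*|\tau)\le(7+\theta)n-H(K|\mathsf M\tau),
\]
and states $5$ and $6$ give
\[
\log M\le I(\mathsf M;F^iJ^*|Z\tau)\le(7+\theta)n-H(F^i|\mathsf MZ\tau).
\]
In both lines we used that $J^*$ is classical. Since $Z$ is a function of $(P,K)$ and $K$ is classical,
\[
H(F^i|\mathsf MP\tau)\le H(F^i|\mathsf MPK\tau)+H(K|\mathsf M\tau)\le2\eta.
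\]
Secrecy in state $7$ makes $I(\mathsf M;F^i|P\tau)$ negligible. Therefore
\begin{equation}\label{pure}
H(F^i|P\tau)\le2\eta\qquad(i=1,2).
\end{equation}

Now let $s\le4$, and let $V=(\mathsf M,K,J,Y)$, which is classical. Then
\[
\log M\le I(\mathsf M;KJ^\circ\widetilde WT_s|P\tau)\le5n+4(1-\theta)n+I(V;\widetilde WT_s|P\tau).
\]
Given $V$, the system $\widetilde W$ differs from $W$ by a known unitary. Hence
\begin{align*}
I(V;\widetilde WT_s|P\tau)&\le2n+H(T_s|P\tau)-H(WT_s|VP\tau)\\
&=2n-H(W|T_sP\tau)+I(V;WT_s|P\tau)\\
&\le2n-H(W|T_sP\tau)+H(F|P\tau).
\end{align*}
Apply Lemma \ref{entropic} for each value of $(P,\tau)$. The average of the last line over $s$ is at most
\[
2n+I(F^1;F^2|P\tau)+H(F|P\tau)=2n+H(F^1|P\tau)+H(F^2|P\tau)\le2n+4\eta,
\]
by (\ref{pure}). Altogether,
\[
\log M\le7n+4(1-\theta)n+4\big((7+\theta)n-\log M\big).
\]
This says $5\log M\le39n+o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cqq}]
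Put $\delta=(1-|S|\epsilon)/2$. Let $\mu$ be the joint distribution of the message $m$ and the transmitted word $x$. Let $e(m,x)$ be the sum over $s$ of the conditional error probabilities, so that $\mathbb Ee\le1-2\delta$. Call $(m,x)$ good if $e(m,x)\le1-\delta$. By Markov's inequality, good pairs have probability at least $\delta$. Hence at least $\delta M/2$ messages produce a good pair with conditional probability at least $\delta/2$.

Let $\mu'$ choose one of these messages uniformly, and then draw $x$ conditioned on the pair being good. Every pair in its support is decoded with probability at least $\delta$ under every $s$. Lemma \ref{CDR} gives
\[
\log M\le\min_sI(\mathsf M;B_s)_{\mu'}+O(\sqrt n).
\]
Moreover, $\mu=\lambda\mu'+(1-\lambda)\mu''$ for $\lambda=\delta^2/4$ and some distribution $\mu''$. Conditioning on the bit that selects the component raises a mutual information by at most one. Thus $I(\mathsf M;E_s)_{\mu'}\le(\epsilon+1)/\lambda$ for every $s$. Lemma \ref{capacities}(1), applied to $\mu'$, completes the proof.
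\end{proof}

\section{Entanglement transmission over compound quantum channels}\label{quantum}
Here the input consists of $F$, a qubit $\tau$, and registers $G$, $G'$ and $J$ of $2$, $10$ and $16$ qubits. On $FGG'$ the six channels act as follows.
\begin{itemize}
\item For $s\le4$, each qubit of $G$ is measured in the Bell basis together with the corresponding qubit of $W$. Bob receives the outcome $O$, the register $G'$ and the shares $T_s$. The environment has $O$ and $\overline T_s$.
\item For $s=5$, the unitary $\sum_y\ket y\!\bra y\otimes\sigma_y$ is applied to $G'F^2$. Bob receives $GF^2$, and the environment has $G'F^1$.
\item For $s=6$, Bob receives $GG'$, and the environment has $F$.
\end{itemize}
In addition, $\tau$ is measured, the first $a_s(\tau)$ qubits of $J$ reach Bob unchanged, and the other qubits of $J$ are measured. Bob receives these outcomes and the label $s$. Here
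\[
a_1(\tau)=\dots=a_4(\tau)=10-8\tau,\qquad a_5(\tau)=15+\tau,\qquad a_6(\tau)=\tau.
\]

\begin{proof}[Proof of Theorem \ref{thmQ}]
\emph{Direct part.} Apply Lemma \ref{resource} with $\epsilon/12$. Prepare $F$ in the state $\Psi$, and fix a sequence $\tau$ with $t=\lceil(8n+g)/9\rceil$ ones. What remains is a channel with input $GG'J$.

We evaluate the quantity $\lambda$ of Lemma \ref{Klesse}, which is additive under tensor products. It equals $1$ for a noiseless qubit, $0$ for a measured qubit, and $-1$ for a qubit that is replaced by $\ket0$.

For $s=6$ this gives $\lambda=12n+t$.

For $s=5$, the channel from $G'$ to $F^2$ needs at most $2^{10n+d}$ Kraus operators, by the rank bound on $F^1$. It maps $\pi$ to the maximally mixed state of $5n$ qubits. Hence $\lambda\ge2n-(5n+d)+(15n+t)=12n+t-d$.

For $s\le4$, Bob applies the readout to $T_s$. It commutes with the Bell measurements, so we may regard it as performed first. He applies the teleportation corrections to the output qubits of types $+1$ and $0$. Given the readout's outcome, each qubit of $G$ is then transmitted, measured or replaced by $\ket0$, according to its type. With probability at least $1-\epsilon/12$, the resulting channel has $\lambda\ge g+10n+(10n-8t)$.

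All three bounds equal $(116n+g)/9-O(1)$. By Lemma \ref{Klesse}, we can choose $\log M=(116n+g)/9-O(1)$ so that a random $M$-dimensional subspace has expected infidelity at most $\epsilon/6$ for each $s$. The decoder may depend on $s$ and on the readout's outcome, since Bob knows both. Summing over $s$ shows that one subspace has infidelity at most $\epsilon$ for all six states.

\emph{Converse.} First omit $\tau$ and $J$. Let $\rho$ be any state of $n$ copies of $FGG'$, and let $I_s$ be its coherent information for channel $s$. Put
\[
\delta=D(\rho\,\|\,\pi_{GG'}\otimes\rho_F)=12n-H(GG'|F).
\]
We have $I_6=H(GG')-H(F)$. The Araki--Lieb inequality and $H(GG')\le12n$ give
\[
\delta\le12n-H(GG')+2H(F)\le2(12n-I_6).
\]
For $s=5$, the environment's output on $\pi\otimes\rho_F$ is $\pi_{G'}\otimes\rho_{F^1}$. By data processing, its output on $\rho$ has entropy at least $10n+H(F^1)-\delta$. Bob has $7n$ qubits, so
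\[
I_5\le-3n-H(F^1)+\delta.
\]
For $s\le4$, the input $\pi\otimes\rho_F$ makes $O$ uniform and independent of the shares. Data processing therefore gives $I(O;\overline T_s)\le\delta$ on the input $\rho$, and
\[
I_s=H(G'T_s|O)-H(\overline T_s|O)\le10n+H(T_s)-H(\overline T_s)+\delta.
\]
Take the weights $w=(\frac14,\frac14,\frac14,\frac14,2,6)$, whose sum is $9$. Lemma \ref{entropic} and $I(F^1;F^2)\le2H(F^1)$ yield
\begin{equation}\label{base}
\sum_sw_sI_s\le4n+3\delta+6I_6\le76n.
\end{equation}

Now consider an arbitrary input to the full channel. Measuring the delivered qubits of $J$ cannot decrease Bob's entropy. Conditioning on the outcomes cannot increase the entropy of the environment. Hence the coherent information of channel $s$ is at most
\[
\mathbb E\Big[\sum_{i=1}^na_s(\tau_i)+I_s(\rho^{\tau,J})\Big],
\]
where $\rho^{\tau,J}$ is the state of $FGG'$ after a complete measurement of $\tau$ and $J$. This ensemble does not depend on $s$. Since $\sum_sw_sa_s(\tau)=40$ for both values of $\tau$, (\ref{base}) shows that the smallest of the six coherent informations is at most $116n/9$. Lemma \ref{capacities}(2) gives $Q(\cJ)\le116/9$.
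\end{proof}

\section{Concluding remarks and future work}\label{conclusion}
For the two channels above, no converse of the form $nC+O(\sqrt n)$ holds at any positive error. This is consistent with Fano's inequality, because the gain is balanced by large deficits on events of probability at most $\epsilon$.

We have not shown that the $\epsilon$-capacity exceeds the capacity for small $\epsilon$. Only Step 3 of Appendix \ref{appSwitch} uses more than $O(\Delta)$ qubits. That step routes $\Delta$ qubits, without interaction, according to a triangular program with a bounded number of tracks and length $O(\Delta)$. Suppose that, for each fixed number of tracks, this could be done exactly with $O(\Delta)$ qubits in total. Then our proofs would give $g=\Omega(n)$, and both $\epsilon$-capacities would exceed the capacities for every $\epsilon>0$. Consequently, proving equality for a single $\epsilon>0$, for either channel, would rule out such linear-size protocols. To our knowledge, the known lower bounds for non-local quantum computation are at most linear \cite{CM}. Bogner \cite{Bog} routes one qubit according to any function with linear entanglement, but uses exponential communication.

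Two other questions remain. One is whether $\sqrt{n\log n}$ is the true order of the excess at small error. The other is whether the effect occurs for classical messages without a secrecy constraint.

\appendix
\section{Auxiliary results}
We use the following known results.

\begin{lemma}[\cite{HN}]\label{HN}
Let $\rho_p$ be finitely many states with support projectors $\Pi_p$. There is a POVM that identifies each $\rho_p$ with error at most $4\sum_{p'\ne p}\tr\rho_p\Pi_{p'}$.
\end{lemma}

\begin{lemma}[\cite{CDR}, Theorem 3]\label{CDR}
Let a uniform message $\mathsf M$ with $M$ values be encoded stochastically into $n$ uses of a classical-quantum channel. Suppose that a POVM decodes each message with probability at least $\delta>0$ from every word that can be sent for it. Then $\log M\le I(\mathsf M;B)+c\sqrt n$, where $c$ depends only on $\delta$ and the output dimension of the channel.
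\end{lemma}

\begin{lemma}[\cite{Kle}; see also \cite{BBN}]\label{Klesse}
Let a channel $\cN$ be given by $r$ Kraus operators, and put $\lambda=-\log\big(r\tr[\cN(\pi)^2]\big)$. For a Haar random $M$-dimensional subspace of its input, the expected entanglement fidelity with an optimal decoder is at least $1-2\sqrt{M2^{-\lambda}}$.
\end{lemma}

\begin{lemma}\label{capacities}
Let $\cJ$ be finite.
\begin{enumerate}
\item \textup{(\cite{BJS}, Theorem 3, with trivial $U$.)} For cqq channels, every joint distribution of a finite variable $\mathsf M$ and an input word of length $n$ satisfies $\min_sI(\mathsf M;B_s)-\max_sI(\mathsf M;E_s)\le nC_S(\cJ)$.
\item \textup{(\cite{BBN}.)} We have $Q(\cJ)=\lim_n\frac1n\max_\rho\min_sI_c(\rho,\cN_s^{\otimes n})$. Here the coherent information $I_c$ is the entropy of the output minus that of the environment.
\end{enumerate}
\end{lemma}

\section{The Bell experiment}\label{appBell}
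\begin{proof}[Proof of Lemma \ref{bell}]
We first work in $L^2$ of the unit circle with normalized measure. A measurement in the basis $(\zeta^k)_{k\in\mathbb Z}$ returns the \emph{degree} $k$. For $0<t<1$, put
\[
\varphi(\zeta)=(1-t\zeta)^{-1/2},\qquad u=\overline\varphi/\varphi.
\]
Then $u=e^{i\vartheta}$ for a real continuous function $\vartheta$. The function $\varphi$ has only nonnegative degrees, and $u\varphi=\overline\varphi$ has only nonpositive degrees. Further,
\[
\overline u\varphi+\overline\zeta\,\overline\varphi=\overline\varphi\,\frac{(1-t)(1+\overline\zeta)}{1-t\zeta}.
\]
The squared norm of this function is at most
\[
4(1-t)^2\int|1-t\zeta|^{-3}\le4(1-t)\int|1-t\zeta|^{-2}=\frac4{1+t}\le4.
\]
Since $\overline\zeta\,\overline\varphi$ has only negative degrees, the degree of $\overline u\varphi/\|\varphi\|$ is negative with probability at least $1-4/\|\varphi\|^2$. As $t\to1$ we have $\|\varphi\|^2=\int|1-t\zeta|^{-1}\to\infty$. Fix $t$ with $4/\|\varphi\|^2<\epsilon/2$.

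Let $e_k(w)=k^{-1/2}\sum_{j=1}^kw^j$. In a two-party state $e_k(\xi\zeta)f(\zeta)/\|f\|$, the second degree minus the first is distributed as the degree of $f/\|f\|$. Take $\psi$ of this form with $f=\varphi$. Let $U_1$ multiply by $u(\overline\xi)$, and let $U_2$ multiply by $\overline{u(\zeta)}$.

The Fej\'er kernel $|e_k|^2$ concentrates at $1$, so $\|(u(\overline\xi)-u(\zeta))\psi\|\to0$ as $k\to\infty$. Up to this error, the four experiments in (\ref{events}) correspond to $f=\varphi$, $u\varphi$, $\varphi$ and $\overline u\varphi$. For large $k$, all four events therefore have probability greater than $1-\epsilon/2$, with degrees in place of weights.

Let $\Pi_l$ project onto the degrees in $[-l,l]$. The unitaries $\exp(i\Pi_l\vartheta\Pi_l)$ preserve its range and converge strongly to multiplication by $u$. Truncating $U_1$ and $U_2$ in this way, and projecting and normalizing $\psi$, changes the probabilities arbitrarily little for large $l$. Put $d=2l$ and identify the degree $j$ with the string $1^{l+j}0^{l-j}$. Finally, extend the two unitaries by the identity and approximate them by circuits.
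\end{proof}

\section{Construction of the switch}\label{appSwitch}
The rows will be produced by two fictitious parties, Left and Right, who share EPR pairs and do not communicate. Each party's operation is an isometry and can be undone from its own row. A column will contain the measurement records of both parties.

\subsection{Programs}
Let Left and Right hold classical data $u$ and $v$. A \emph{program} of odd length $\ell$ on a finite set $\Omega$ of \emph{tracks} is a sequence of permutations $\gamma_1,\dots,\gamma_\ell$ of $\Omega$. The permutation $\gamma_i$ is determined by $u$ for odd $i$ and by $v$ for even $i$. The \emph{product} of the program is $\gamma=\gamma_\ell\cdots\gamma_1$. We insert identity steps whenever this is needed to maintain the alternation.

A program on $\FF^r$ is \emph{triangular} if each step adds to each coordinate $p_k$ a function of the values of $p_1,\dots,p_{k-1}$ before that step. Its \emph{output} is $\gamma(0)$.

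The next lemma shortens such a program and makes all tracks compute the same bit. The shortening is the source of the factor $\log n$ in our results.

\begin{lemma}\label{speed}
For every $r$ there is $\kappa$ with the following property. Let a triangular program of length $\ell$ on $\FF^r$, a function $\phi:\FF^r\to\FF$ and an integer $b\ge1$ be given. There is a program of length at most $\kappa\lceil\ell/b\rceil$ on $\FF^k\times\FF$, with $k\le\kappa b$, whose product adds $\phi(\gamma(0))$ to the last coordinate of every track. It may also change the other coordinates.
\end{lemma}
\begin{proof}
Implicit constants depend only on $r$. Call $y=y(u,v)\in\FF^b$ \emph{cheap} if a program of length $O(1)$ on $O(1)$ registers of $b$ bits adds $y$ to a target register $R$ and restores all other registers, whatever their initial contents.

A vector known to one party is cheap, and so is a sum of two cheap vectors. If $y$ is cheap and $\Lambda$ is a fixed linear map, then $\Lambda y$ is cheap. To see this, use a new register $R_1$ and execute
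\[
R\mathrel{+}=\Lambda R_1;\quad R_1\mathrel{+}=y;\quad R\mathrel{+}=\Lambda R_1;\quad R_1\mathrel{+}=y.
\]
The entrywise product of cheap vectors $y,y'$ is also cheap, as in \cite{BC,BCKLS}. Use two new registers and execute twice the sequence
\[
R\mathrel{+}=R_1R_2;\quad R_1\mathrel{+}=y;\quad R\mathrel{+}=R_1R_2;\quad R_2\mathrel{+}=y'.
\]
In terms of the initial contents, this adds
\[
R_1R_2+(R_1+y)R_2+(R_1+y)(R_2+y')+R_1(R_2+y')=yy'
\]
to $R$. We use these closure rules only $O(1)$ times for each block below.

Divide the given program into blocks of $b$ steps, padding the last block with identities. Fix a block, with product $\beta$, and a starting track $p$. Let $y_j\in\FF^b$ list the values of coordinate $j$ before each step of the block. The increments of this coordinate form the vector
\[
t_j=\sum_{I\subset\{1,\dots,j-1\}}c_{j,I}\prod_{i\in I}y_i,
\]
where $c_{j,I}$ lists the polynomial coefficients of the update functions. Each entry of $c_{j,I}$ is known to the party acting in that step, so $c_{j,I}$ is cheap. The entries of $y_j$ are $p_j$ plus the partial sums of $t_j$.

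By induction on $j$, all $t_j$ and $y_j$ are cheap. So is every bit of $\beta(p)$, regarded as a constant vector. This holds for each of the $2^r$ tracks $p$. Hence every Boolean function of $\beta$ is cheap.

Add a register holding a table $h:\FF^r\to\FF$. There is a fixed sequence of $O(1)$ transpositions of $\FF^r$ such that every permutation is the product of a subsequence. For each position, let $e(\beta)\in\FF$ indicate whether it is used in a chosen factorization of $\beta$. Apply the transposition to the arguments of $h$ if the first bit of $R$ is one, add $e(\beta)$ to $R$, and repeat the conditional transposition. The net effect is to apply the transposition exactly when $e(\beta)=1$. Thus $h\mapsto h\circ\beta^{-1}$ takes $O(1)$ steps. Consequently, $h\mapsto h\circ\gamma^{-1}$ and $h\mapsto h\circ\gamma$ each take $O(\lceil\ell/b\rceil)$ steps.

Finally, add one more bit $q$ and execute
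\[
q\mathrel{+}=h(0);\quad h\mapsto h\circ\gamma^{-1};\quad h\mathrel{+}=\phi;\quad h\mapsto h\circ\gamma;\quad q\mathrel{+}=h(0).
\]
The table ends as $h+\phi\circ\gamma$, so $q$ increases by $\phi(\gamma(0))$ for all initial contents.
\end{proof}

\subsection{Running a program on qubits}
Suppose that Left holds one qubit for each track. In step $i$, the acting party relabels its qubits by $\gamma_i$. If $i<\ell$, it then teleports them to the other party, but keeps the Bell outcomes to itself. The other party continues with its halves of the EPR pairs. This uses fewer than $\ell|\Omega|$ pairs and no communication. Operations of the two parties commute, so we may analyse them in this interleaved order.

A qubit that starts on track $p^{(0)}$ visits the tracks $p^{(i)}=\gamma_i(p^{(i-1)})$ and ends with Left. In step $i$ it acquires a Pauli error. This error is a function of $p^{(i-1)}$, and the acting party knows the function.

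The program can also be run backwards. For $i=\ell,\dots,1$, the party of step $i$ applies $\gamma_i^{-1}$ and teleports if $i>1$. The qubit retraces its path. The error in step $i$ is again a function of $p^{(i-1)}$ known to that party.

\subsection{Proof of Lemma \ref{switch}}
Implicit constants depend only on $U$ and $d$.

\emph{Preparation.} Copy the pointer coherently, $\ket z\mapsto\ket z\ket z$, and give one copy to each party. For each $j$, both parties have a slot of $\Delta$ qubits. Controlled on $z_j$, put $D_j$ in Left's slot if $z_j=0$ and in Right's slot if $z_j=1$. The other slot contains zeros. Left also receives all $D_j'$, and the parties receive the EPR pairs used below.

Left now produces $X_{00}X_{01}$, and Right produces $X_{10}X_{11}$. Every measurement is implemented isometrically, with its outcome copied into both shares of the measuring party. No system is discarded. A row can therefore undo its party's isometry, measure its copy of $z$, and take the occupied slots. Row $0$ also recovers the $D_j'$. This proves the first claim.

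Each column contains a copy of all outcomes. When the other column is traced out, all measurements act as ordinary measurements. We describe them in this way from now on. The data $u$ and $v$ are the outcomes obtained so far by Left and Right.

\emph{Step 1: extracting the pointer.} For each position in the $j$-th pair of slots, the parties use one EPR pair. Each measures its slot qubit and its half of the pair in the Bell basis. Let the outcomes be $(\alpha_L,\beta_L)$ and $(\alpha_R,\beta_R)$, with sum $(\alpha,\beta)$. Up to a scalar, the Kraus operator on the two slot qubits is $\bra{\Phi_{\alpha\beta}}$. For any qubit state $\chi$,
\[
\bra{\Phi_{\alpha\beta}}\mathrm{SWAP}^{z_j}\ket{\chi,0}=2^{-1/2}(-1)^{z_j\alpha\beta}\braket{\alpha|\chi}.
\]
Thus the data qubit is measured with outcome $\alpha$, and pointer qubit $j$ acquires $\gZ^{\alpha\beta}$.

Right also measures its copy of the pointer in the Hadamard basis, with outcome $o$. Left now holds the original pointer, up to the error $\gZ^{o_j+\sum\alpha\beta}$ on qubit $j$. The sum runs over the positions of slot $j$.

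These exponents are coordinates of the output of a triangular program on $\FF^{2+d}$ of length $\ell=O(\Delta)$. For each position, Left adds $(\alpha_L,\beta_L)$ to $(p_1,p_2)$. Right adds $(p_1+\alpha_R)(p_2+\beta_R)$ to $p_{2+j}$, and Left undoes its addition. Right also adds $o_j$ to $p_{2+j}$ once.

\emph{Step 2: applying $U$.} We maintain the following invariant. Left holds the pointer, with the gates processed so far applied to it, up to a Pauli error. This error is a fixed function of the output $\omega$ of a triangular program of length $\ell$ on $\FF^r$, where $r=O(1)$.

Left applies Hadamard and CNOT gates directly, which only changes the fixed function. For a $\gT$ gate we follow the idea of \cite{Spe}. Let the error on the qubit concerned be $\gX^{\alpha(\omega)}\gZ^{\beta(\omega)}$. Left applies $\gT$. Up to a phase,
\[
\gT\,\gX^\alpha\gZ^\beta=\gT^{2\alpha}\,\gX^\alpha\gZ^\beta\,\gT.
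\]
To remove $\gT^{2\alpha}$, Left places the qubit on track $0$ and fills the other tracks with zeros. The parties run the program. Left applies $\gT^{-2\alpha(p)}$ on every track $p$, and the parties run the program backwards. The qubit returns to track $0$ with the error
\[
E'\,\big(\gT^{-2\alpha(\omega)}E\,\gT^{2\alpha(\omega)}\big)\,\gX^{\alpha(\omega)}\gZ^{\beta(\omega)},
\]
where $E$ and $E'$ are the errors of the two runs. This is a Pauli operator, because $\gT^2$ is a Clifford gate.

Each of the four bits specifying $E$ and $E'$ is a sum over $i$ of functions of $p^{(i-1)}$ known to the party of step $i$. Four additional coordinates accumulate these sums. The enlarged program is triangular and has the same length, so the invariant is preserved.

After the last gate, Left measures the pointer and obtains $y$. This realizes the measurement of the original pointer after $U$. Its outcome is $x_j=y_j+\phi_j(\omega)$, where $\phi_j$ is the exponent of $\gX$ in the final error on qubit $j$. Steps 1 and 2 use $O(\Delta)$ qubits.

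\emph{Step 3: routing $D_j'$.} Apply Lemma \ref{speed} to the final program and $\phi_j$, with $b=\lfloor(\log n)/(2\kappa)\rfloor$. Then $2^k\le\sqrt n\le\Delta$, so $2^k$ divides $\Delta$. Split $D_j'$ into groups of $2^k$ qubits.

For each group, Left places the qubits on the tracks $\FF^k\times\{y_j\}$ and puts zeros on the other tracks. The parties run the new program. Left puts the tracks with last coordinate $0$ into $X_{00}$ and those with last coordinate $1$ into $X_{01}$. All of $D_j'$ now lies in column $x_j$. That column knows all outcomes, so it can undo the permutation of tracks and the Pauli errors. Any remaining auxiliary qubits are placed in either share of their owner.

Given all outcomes, the operation on the input is therefore a scalar multiple of $\bra xU$ on the pointer, a computational basis functional on the $D_j$, and a known isometry that places each $D_j'$ in column $x_j$. Both columns can compute $x$ and the measured values of the $D_j$. This proves the second claim.

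Step 3 uses $O(\Delta\lceil\ell/b\rceil)=O(\Delta^2/\log n)$ EPR pairs. Including the measurement records and auxiliary qubits, each share has $O(\Delta^2/\log n)$ qubits. This is at most $n/2$ when $\Delta\le c\sqrt{n\log n}$ and $c$ is small enough. \qed

\begin{thebibliography}{99}
\bibitem{Ahl} R.~Ahlswede, Certain results in coding theory for compound channels, Proc. Colloquium on Information Theory, Debrecen (1968).
\bibitem{AW} R.~Ahlswede and J.~Wolfowitz, The structure of capacity functions for compound channels, Lecture Notes in Mathematics 89 (1969).
\bibitem{AA} B.~Applebaum and B.~Arkis, On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate, TCC (2018).
\bibitem{BT} S.~Beigi and M.~Tomamichel, Strong converses for quantum channel capacities from blowing-up lemmata, arXiv:2609.11771.
\bibitem{BC} M.~Ben-Or and R.~Cleve, Computing algebraic formulas using a constant number of registers, SIAM J. Comput. 21 (1992).
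\bibitem{BBN} I.~Bjelakovi\'c, H.~Boche and J.~N\"otzel, Entanglement transmission and generation under channel uncertainty: universal quantum channel coding, Commun. Math. Phys. 292 (2009).
\bibitem{BCCD} H.~Boche, M.~Cai, N.~Cai and C.~Deppe, Secrecy capacities of compound quantum wiretap channels and applications, Phys. Rev. A 89, 052320 (2014).
\bibitem{BJS} H.~Boche, G.~Jan\ss en and S.~Saeedinaeeni, Universal superposition codes: capacity regions of compound quantum broadcast channel with confidential messages, J. Math. Phys. 61, 042204 (2020). Numbering follows the arXiv version.
\bibitem{Bog} K.~Bogner, Linear entanglement suffices for $f$-routing, arXiv:2611.30947.
\bibitem{BCKLS} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff and F.~Speelman, Computing with a full memory: catalytic space, STOC (2014).
\bibitem{BFSS} H.~Buhrman, S.~Fehr, C.~Schaffner and F.~Speelman, The garden-hose model, ITCS (2013).
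\bibitem{CDR} H.-C.~Cheng, N.~Datta and C.~Rouz\'e, Strong converse for classical-quantum degraded broadcast channels, arXiv:1905.00874.
\bibitem{CT} H.-C.~Cheng and M.~Tomamichel, No information transmission through quantum channels above capacity, arXiv:2609.08998.
\bibitem{CM} R.~Cleve and A.~May, Lower bounds on non-local computation from controllable correlation, arXiv:2602.00255.
\bibitem{Col} B.~Collins, The failure of simultaneous quantum typicality, arXiv:2609.25726.
\bibitem{CGLMP} D.~Collins, N.~Gisin, N.~Linden, S.~Massar and S.~Popescu, Bell inequalities for arbitrarily high-dimensional systems, Phys. Rev. Lett. 88, 040404 (2002).
\bibitem{HN} M.~Hayashi and H.~Nagaoka, General formulas for capacity of classical-quantum channels, IEEE Trans. Inf. Theory 49 (2003).
\bibitem{Kle} R.~Klesse, Approximate quantum error correction, random codes, and quantum channel capacity, Phys. Rev. A 75, 062315 (2007).
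\bibitem{Pol} Y.~Polyanskiy, On dispersion of compound DMCs, Allerton Conference (2013).
\bibitem{PPV} Y.~Polyanskiy, H.~V.~Poor and S.~Verd\'u, Channel coding rate in the finite blocklength regime, IEEE Trans. Inf. Theory 56 (2010).
\bibitem{Pot} A.~Potechin, A note on amortized branching program complexity, CCC (2017).
\bibitem{SF} Z.~Song and K.~Fang, Second-order classical capacity of several classes of quantum channels, arXiv:2612.05246.
\bibitem{Spe} F.~Speelman, Instantaneous non-local computation of low T-depth quantum circuits, TQC (2016).
\bibitem{TT} M.~Tomamichel and V.~Y.~F.~Tan, Second-order asymptotics for the classical capacity of image-additive quantum channels, Commun. Math. Phys. 338 (2015).
\bibitem{Vai} L.~Vaidman, Instantaneous measurement of nonlocal variables, Phys. Rev. Lett. 90, 010402 (2003).
\bibitem{ZG} S.~Zohren and R.~D.~Gill, Maximal violation of the Collins--Gisin--Linden--Massar--Popescu inequality for infinite dimensional states, Phys. Rev. Lett. 100, 120406 (2008).
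\bibitem{ZRGW} S.~Zohren, P.~Reska, R.~D.~Gill and W.~Westra, A tight Tsirelson inequality for infinitely many outcomes, EPL 90, 10002 (2010).
\end{thebibliography}
\end{document}
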